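# Popov's Inertial Method without a Global Lipschitz-Type Constant: Exact Stepsize Conditions and Sharp Rates for Strongly Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The inertial Popov method of Yordsorn and Rehman solves strongly pseudomonotone equilibrium problems with any prescribed non-increasing, vanishing, non-summable stepsizes $\lambda_n$. The Lipschitz-type constants need not be known, but they must exist globally. We allow them to grow like $\omega(R)$ on balls of radius $R$, and characterize the stepsize sequences of this kind for which the method solves every solvable problem of that growth from every starting point. For polynomial growth of degree $d>1$ the condition is $\sum d^{-n}\log(1/\lambda_n)=\infty$, and a growth bound can then replace the Lipschitz-type condition. Suitable sequences exist for every $\omega$. We also find an explicit function $T$, depending on $\omega$, such that every rate $\exp(-o(T(n)))$ is guaranteed by some such sequence, while no rate $\exp(-cT(n))$ with $c>0$ is.

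**MSC:** 47J25; 65K15; 90C33

**Keywords:** equilibrium problem; strongly pseudomonotone bifunction; Popov's method; diminishing stepsizes; superlinear growth

## 1. Introduction

Let $C$ be a non-empty closed convex subset of a real Hilbert space $\mathbb H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem [1] is:

$$\text{Find }\xi^*\in C\text{ such that } f(\xi^*,v)\ge 0,\ \forall v\in C. \tag{1.1}$$

The choice $f(u,v)=\langle F(u),v-u\rangle$ gives the variational inequality of an operator $F$. Write
$$\Delta(u,v,w)=f(u,w)-f(u,v)-f(v,w).$$
The bifunction $f$ is

(1) *strongly pseudomonotone* with modulus $\gamma>0$ if $f(u,v)\ge0$ implies $f(v,u)\le-\gamma\|u-v\|^2$;

(2) *of Lipschitz type* [2] on $D\subset C$, with constant $L$, if $\Delta(u,v,w)\le L(\|u-v\|^2+\|v-w\|^2)$ for all $u,v,w\in D$.

Popov's method [3] was carried over to (1.1) by Lyashko and Semenov [4], with a stepsize that depends on $L$. For strongly pseudomonotone problems, vanishing non-summable stepsizes remove this dependence. This was shown for the projection method by Khanh and Vuong [5], for the extragradient method by Hieu [6], and for an inertial Popov method by Yordsorn and Rehman [7]. These results assume a constant $L$ valid on all of $C$. Vankov, Nedić and Sankar [8] treat Popov's method with prescribed stepsizes under linear growth of $F$. Neither hypothesis covers the equation $x+x^3=0$ on the real line.

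The remedies for faster growth that we know of use information about the problem or the iterates. One can start with a stepsize that is small relative to a local bound [9], truncate the iteration [10], or compute the stepsizes from observed operator values [11–14]. For prescribed stepsizes there are negative examples. The explicit Euler scheme is unstable under superlinear growth [15], and the gradient method with the customary stepsizes can diverge on $x^4/4$ [16]. Patel and Berahas [17] construct, for given diminishing stepsizes, an objective with locally Lipschitz gradient on which gradient descent diverges.

The paper [7] presents independence from the constants as the main advantage of its method, and compares four classes of stepsizes. This suggests a question that we have not found in the literature. *Exactly how much growth can a stepsize sequence fixed in advance tolerate, and what does this tolerance cost in speed?*

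We answer it for the unchanged algorithm of [7], whose stepsizes are non-increasing, vanishing and non-summable, and whose inertial parameters are non-decreasing with supremum below $1/6$. The problems are solvable and strongly pseudomonotone, with Lipschitz-type constant $O(\omega(R))$ on balls of radius $R$.

- For every non-decreasing $\omega$, a scalar recursion decides whether the algorithm converges on all these problems from all starting points (Theorem 3.7). If $\inf\lambda_{2n}/\lambda_n>0$, the condition is $\liminf\lambda_n\omega(2^n)=0$ (Corollary 3.8).
- The algorithm solves $x+x^3=0$ from all starting points if and only if $\sum3^{-n}\log(1/\lambda_n)=\infty$. It then solves every solvable strongly pseudomonotone variational inequality of at most cubic growth, even a discontinuous one. The analogous statement holds in every degree $d>1$ (Theorem 3.9).
- Suitable stepsizes exist for every $\omega$, and we determine the boundary of the rates they can guarantee (Theorem 3.10). For polynomial growth of degree $d>1$, every rate $(\log n)^{-o(1)}$ can be guaranteed and no rate $(\log n)^{-c}$ with $c>0$ can.

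The negative statements concern this algorithm with non-increasing prescribed stepsizes. They do not apply to adaptive or restarted methods.

Section 2 fixes the assumptions and notation. Section 3 contains the results and their proofs. Section 4 applies them to the stepsizes tested in [7] and to particular growth functions.

## 2. Preliminaries

**Lemma 2.1.** [18, Proposition 12.26] *Let $g:C\to\mathbb R$ be convex and lower semicontinuous, and let $z\in\mathbb H$. The unique minimizer $p$ of $g+\frac12\|z-\cdot\|^2$ on $C$ satisfies*
$$g(y)-g(p)\ge\langle z-p,y-p\rangle,\quad\forall y\in C.$$

**Lemma 2.2.** *Let $p_n,\kappa_n\ge0$, $\sum\kappa_n=\infty$ and $\eta_n\to0$. If $(1+\kappa_n)p_{n+1}\le p_n+\kappa_n\eta_n$ for all large $n$, then $p_n\to0$.*

*Proof.* For $\eta>0$ and large $n$ we have $[p_{n+1}-\eta]_+\le[p_n-\eta]_+/(1+\kappa_n)$. Hence $\limsup p_n\le\eta$. ∎

Throughout, $\omega:[0,\infty)\to[1,\infty)$ is non-decreasing.

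**Assumption 2.3.** *We use the following conditions.*

(P1) *$f(u,u)=0$ and $f(u,\cdot)$ is convex and lower semicontinuous for each $u\in C$, and (1.1) has a solution $\xi^*$.*

(P2) *$f$ is strongly pseudomonotone with some modulus $\gamma>0$.*

(P3) *There is $L>0$ such that, for all $R\ge1$ and all $u,v,w\in C$ within distance $R$ of $\xi^*$,*
$$\Delta(u,v,w)\le L\omega(R)\big(\|u-v\|^2+\|v-w\|^2\big).$$

(P3′) *There is $L>0$ such that, for the same $R,u,v,w$,*
$$\Delta(u,v,w)\le LR\,\omega(R)\big(\|u-v\|+\|v-w\|\big).$$

Let $\mathcal E(\omega)$ be the class of problems, in all real Hilbert spaces, that satisfy (P1)–(P3). The setting of [7] is $\omega\equiv1$. A bifunction of Lipschitz type on bounded sets satisfies (P3) for some $\omega$.

Condition (P3) implies (P3′) with $2L$ in place of $L$. For a variational inequality, $\Delta(u,v,w)=\langle F(u)-F(v),w-v\rangle$. Thus (P3) holds if $F$ has Lipschitz constant $O(\omega(R))$ on the balls above. For (P3′) it is enough that $\|F\|=O(R\omega(R))$ there.

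A *stepsize sequence* is a non-increasing sequence $\{\lambda_n\}\subset(0,\infty)$ with $\lambda_n\to0$ and $\sum\lambda_n=\infty$. We put $S_n=\sum_{k<n}\lambda_k$.

**Definition 2.4.** A stepsize sequence is *$\omega$-explosive* if there are $K>0$ and $r_0\ge1$ such that the solution of
$$r_{n+1}=K\lambda_n\,\omega(r_n)\,r_n \tag{2.1}$$
satisfies $K\lambda_n\omega(r_n)\ge2$ for every $n\ge0$.

Each $r_n$ is non-decreasing in $K$ and in $r_0$. To describe rates, define
$$\rho_0=1,\qquad \rho_{m+1}=2\omega(\rho_m)\rho_m,\qquad T(n)=\max\{m\ge0:\ m\,\omega(\rho_m)\le n\}. \tag{2.2}$$
Then $T(n)\le n$ and $T(n)\to\infty$.

## 3. Main Results

We study the following method.

**Algorithm 1** (Yordsorn and Rehman [7])

**Initialization:** Choose $u_{-1},u_0,v_0\in C$, a stepsize sequence $\{\lambda_n\}$, and parameters $0\le\alpha_n\le\alpha_{n+1}\le\alpha<\frac16$.

**Iterative steps:** For $n\ge0$, put $\xi_n=u_n+\alpha_n(u_n-u_{n-1})$ and compute
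$$u_{n+1}=\arg\min_{y\in C}\Big\{\lambda_nf(v_n,y)+\tfrac12\|\xi_n-y\|^2\Big\},$$
$$v_{n+1}=\arg\min_{y\in C}\Big\{\lambda_{n+1}f(v_n,y)+\tfrac12\|u_{n+1}-y\|^2\Big\}.$$

We omit the stopping test. All results hold for each choice of $\{\alpha_n\}$ as above. In the lemmas and proofs we translate so that $\xi^*=0$. By (P1) and (P2),
$$f(v,0)\le-\gamma\|v\|^2,\quad\forall v\in C. \tag{3.1}$$
Set
$$\varepsilon=\frac{1-6\alpha}{16},\qquad A=\frac6{\sqrt\varepsilon},\qquad M_n=\max\{1,\|u_{-1}\|,\|u_k\|,\|v_k\|:0\le k\le n\}.$$

The first lemma bounds a proximal step using only the constant on the ball where the step begins.

**Lemma 3.1.** *Assume* (P1), (P2), *and either* (P3) *or* (P3′). *Let $R\ge1$, $\lambda>0$, $z\in\mathbb H$, and $v\in C$ with $\|v\|\le R$. The minimizer $p$ of $\lambda f(v,\cdot)+\frac12\|z-\cdot\|^2$ on $C$ satisfies*
$$\|p\|\le\max\{R,\ \|z\|+5L\lambda\omega(R)R\}. \tag{3.2}$$
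*Consequently,*
$$M_{n+1}\le\big(2+10L\lambda_n\omega(M_n)\big)M_n. \tag{3.3}$$

*Proof.* Suppose $\|p\|>R$, and put $t=R/\|p\|$ and $y=tp\in C$. By (3.1) and either growth condition,
$$f(v,0)-f(v,y)=\Delta(v,y,0)+f(y,0)\le5L\omega(R)R^2.$$
By convexity, the left side is at least $t(f(v,0)-f(v,p))$. Lemma 2.1 now gives
$$\|p\|^2-\langle z,p\rangle\le\lambda\big(f(v,0)-f(v,p)\big)\le5L\lambda\omega(R)R\|p\|,$$
which proves (3.2). For (3.3), apply (3.2) to both steps of Algorithm 1 with $R=M_n$, using $\|\xi_n\|\le\frac43M_n$ and $\lambda_{n+1}\le\lambda_n$. ∎

For $n\ge1$ define
$$e_n=\|u_{n-1}-v_{n-1}\|^2+\|u_n-v_{n-1}\|^2,\qquad \Phi_n=\|u_n\|^2-\alpha_n\|u_{n-1}\|^2+4(\alpha+\varepsilon)e_n.$$
We have $\|u_n-u_{n-1}\|^2\le2e_n$, so $\|u_{n-1}\|^2\le2\|u_n\|^2+4e_n$. Since $1-2\alpha\ge4\varepsilon$ and $4(\alpha+\varepsilon)\le1$, it follows that
$$4\varepsilon(\|u_n\|^2+e_n)\le\Phi_n\le\|u_n\|^2+e_n. \tag{3.4}$$
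The triangle and Cauchy–Schwarz inequalities then give
$$\max\{\|u_n\|,\|v_{n-1}\|,\|u_{n-1}\|\}^2\le3(\|u_n\|^2+e_n)\le\Phi_n/\varepsilon. \tag{3.5}$$

The next estimate follows the computation of [7, Lemma 3.5], with an energy of the kind introduced by Alvarez and Attouch [19]. We need it in contractive form and with a hypothesis on only three points.

**Lemma 3.2.** *Assume* (P1) *and* (P2). *Let $n\ge1$ and $h\ge0$ satisfy*
$$\lambda_n\Delta(v_{n-1},v_n,u_{n+1})\le\varepsilon\big(\|v_{n-1}-v_n\|^2+\|v_n-u_{n+1}\|^2\big)+h. \tag{3.6}$$
*Then $(1+\kappa_n)\Phi_{n+1}\le\Phi_n+2h$, where $\kappa_n=\min\{\gamma\lambda_n,2\varepsilon\}$.*

*Proof.* Apply Lemma 2.1 to $u_{n+1}$ with $y=0$, and to $v_n$ with $y=u_{n+1}$. With (3.1), this gives
$$\langle\xi_n-u_{n+1},u_{n+1}\rangle\ge\langle u_n-v_n,u_{n+1}-v_n\rangle-\lambda_n\Delta(v_{n-1},v_n,u_{n+1})+\gamma\lambda_n\|v_n\|^2.$$
The right side of (3.6) is at most $2\varepsilon(e_n+e_{n+1})+h$. Expanding the inner products, we obtain
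$$\begin{aligned}\|u_{n+1}\|^2\le{}&\|\xi_n\|^2-\|u_{n+1}-\xi_n\|^2+\|u_{n+1}-u_n\|^2\\&-e_{n+1}+4\varepsilon(e_n+e_{n+1})-2\gamma\lambda_n\|v_n\|^2+2h.\end{aligned} \tag{3.7}$$
By the definition of $\xi_n$,
$$\|\xi_n\|^2=(1+\alpha_n)\|u_n\|^2-\alpha_n\|u_{n-1}\|^2+\alpha_n(1+\alpha_n)\|u_n-u_{n-1}\|^2,$$
$$\|u_{n+1}-u_n\|^2-\|u_{n+1}-\xi_n\|^2\le\alpha_n\|u_{n+1}-u_n\|^2+\alpha_n(1-\alpha_n)\|u_n-u_{n-1}\|^2.$$
So the first three terms on the right of (3.7) sum to at most
$$(1+\alpha_n)\|u_n\|^2-\alpha_n\|u_{n-1}\|^2+4\alpha e_n+2\alpha e_{n+1}.$$
Since $\alpha_n\le\alpha_{n+1}$ and $1-2\alpha-4\varepsilon=4(\alpha+\varepsilon)+8\varepsilon$, we get
$$\Phi_{n+1}+8\varepsilon e_{n+1}+2\gamma\lambda_n\|v_n\|^2\le\Phi_n+2h.$$
Finally, (3.4) gives $\Phi_{n+1}\le2\|v_n\|^2+3e_{n+1}$, and the claim follows. ∎

**Lemma 3.3.** *Assume* (P1) *and* (P2).

(a) *If* (P3) *holds and $L\lambda_N\omega(AM_N)\le\varepsilon$ for some $N\ge1$, then $\max\{\|u_n\|,\|v_n\|\}\le e^{-\gamma S_n/3}$ for all large $n$.*

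(b) *If* (P3′) *holds and $\lambda_N\omega(AM_N)^2\le\varepsilon'$ for some $N\ge1$, where*
$$\varepsilon'=\min\{\varepsilon/L,\ 2\varepsilon/\gamma,\ \gamma\varepsilon/(LA)^2\},$$
*then $u_n\to0$ and $v_n\to0$.*

*Proof.* Put $R=AM_N$. In both cases $L\lambda_n\omega(R)\le\varepsilon\le\frac1{16}$ for $n\ge N$. We prove by induction that $\Phi_n\le9M_N^2$ for $n\ge N$. For $n=N$ this follows from (3.4).

Suppose it holds for $n$. By (3.5), the points $u_n,v_{n-1},u_{n-1}$ have norm at most $R/2$, and so $\|\xi_n\|\le\frac23R$. Since $\frac23+\frac5{16}<1$, two applications of (3.2) give first $\|v_n\|\le R$ and then $\|u_{n+1}\|\le R$.

In case (a), (3.6) therefore holds with $h=0$, and $(1+\kappa_n)\Phi_{n+1}\le\Phi_n$. This completes the induction. As $\log(1+\kappa_n)\sim\gamma\lambda_n$, it also gives $\Phi_n\le\exp(-(\gamma-o(1))S_n)$. The claim follows from (3.5).

In case (b), put $G=LR\omega(R)$. Since $\lambda_nGt\le\varepsilon t^2+\lambda_n^2G^2/(4\varepsilon)$ for all $t$, (3.6) holds with $2h=\lambda_n^2G^2/\varepsilon$. The choice of $\varepsilon'$ gives $\kappa_n=\gamma\lambda_n$ and
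$$(1+\kappa_n)\Phi_{n+1}\le\Phi_n+\kappa_n\frac{\lambda_n}{\lambda_N}M_N^2.$$
This completes the induction. Lemma 2.2 gives $\Phi_n\to0$, and (3.5) finishes the proof. ∎

For a variational inequality with $C=\mathbb H=\mathbb R$, Algorithm 1 reads
$$u_{n+1}=\xi_n-\lambda_nF(v_n),\qquad v_{n+1}=u_{n+1}-\lambda_{n+1}F(v_n). \tag{3.8}$$
All our lower bounds come from this case. The overshooting mechanism in the next lemma is the one in [15, 16].

**Lemma 3.4.** *Let $K$ and $\{r_n\}$ be as in Definition 2.4 for an $\omega$-explosive sequence. Suppose that $xF(x)\ge2K\omega(|x|/2)x^2$ for all $x\in\mathbb R$. If $u_{-1}=u_0=v_0$ and $|u_0|\ge2r_0$, then (3.8) satisfies $|u_n|\ge2r_n\ge2^{n+1}$ for all $n\ge0$.*

*Proof.* We show by induction that $\max\{2r_n,|u_{n-1}|\}\le|u_n|\le|v_n|$. Put $g_n=K\lambda_n\omega(r_n)\ge2$. The induction hypothesis gives
$$\lambda_n|F(v_n)|\ge2g_n|v_n|,\qquad|\xi_n|\le\tfrac43|v_n|\le g_n|v_n|.$$
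Hence $u_{n+1}$ has the sign of $-F(v_n)$, and $|u_{n+1}|\ge g_n|v_n|\ge\max\{2r_{n+1},|u_n|\}$. The second step moves in the same direction, so $|v_{n+1}|\ge|u_{n+1}|$. ∎

**Lemma 3.5.** *Let $F(x)=\gamma x$ with $\gamma=1/(6\lambda_0)$, and let $u_{-1}=u_0=v_0=1$. Then (3.8) satisfies $u_n\ge e^{-2\gamma S_n}$ for all $n\ge0$.*

*Proof.* Put $\theta_n=(u_{n-1}-u_n)/u_n$. We show by induction that $0<v_n\le u_n$ and $0\le\theta_n\le\frac12$. These bounds imply
$$0\le u_n-u_{n+1}\le(\theta_n/6+\gamma\lambda_n)u_n\le u_n/4.$$
Thus $u_{n+1}\ge\frac34u_n$ and $0<v_{n+1}\le u_{n+1}$. Also
$$0\le\theta_{n+1}\le\tfrac29\theta_n+\tfrac43\gamma\lambda_n\le\tfrac13.$$
Summing and using $\theta_0=0$, we get $\sum_{k=1}^n\theta_k\le\frac{12}7\gamma S_n$. The claim follows from $u_n=\prod_{k=1}^n(1+\theta_k)^{-1}$. ∎

**Lemma 3.6.** *A stepsize sequence with $\liminf S_n/T(n)>0$ is $\omega$-explosive.*

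*Proof.* Choose $c>0$ with $S_n\ge cT(n)$ for all $n$. For $m\ge1$ put $N=\lceil m\omega(\rho_m)\rceil$, so that $T(N)\ge m$. Since the stepsizes are non-increasing, for every $n$ we have
$$cm\le S_N\le S_n+N\lambda_n\le S_n+2m\omega(\rho_m)\lambda_n.$$
Hence
$$S_n\le cm/2\ \Longrightarrow\ \lambda_n\omega(\rho_m)\ge c/4. \tag{3.9}$$

Let $n_m$ be the first index $n$ with $S_n>cm/2$. As $\lambda_n\to0$, there is $m_0\ge1$ such that $S_{n_m}\le cm/2+c/4$ for $m\ge m_0$. For $m>m_0$, the stepsizes in the block $n_{m-1}\le n<n_m$ therefore have sum at least $c/4$.

Take $K=\max\{8/c,\ 2/\lambda_{n_{m_0}}\}$ and $r_0=\rho_{m_0+1}$ in (2.1). The factors $K\lambda_n\omega(r_n)$ with $n<n_{m_0}$ are at least $2$, so $r_{n_{m_0}}\ge\rho_{m_0+1}$.

Now let $m>m_0$ and suppose that $r_{n_{m-1}}\ge\rho_m$. By (3.9), each successive factor in the block is at least $2$. Let $a=n_{m-1}$, and let $\ell$ be the length of the block. Then $2^{\ell-1}\lambda_a\ge\ell\lambda_a\ge c/4$. Keeping the first factor and bounding the others below by $2$, we obtain
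$$r_{n_m}\ge2^{\ell-1}K\lambda_a\omega(\rho_m)\rho_m\ge2\omega(\rho_m)\rho_m=\rho_{m+1}.$$
By induction on $m$, every factor is at least $2$. ∎

**Theorem 3.7.** *Let $\{\lambda_n\}$ be a stepsize sequence.*

(a) *If it is not $\omega$-explosive, then for every problem in $\mathcal E(\omega)$ and all starting points, $\{u_n\}$, $\{v_n\}$ and $\{\xi_n\}$ converge strongly to $\xi^*$. Moreover, $\|u_n-\xi^*\|\le e^{-\gamma S_n/3}$ for all large $n$.*

(b) *If it is $\omega$-explosive, then $\mathcal E(\omega)$ contains a strongly monotone variational inequality on $\mathbb R$ for which $|u_n|\to\infty$ whenever $u_{-1}=u_0=v_0$ is large enough.*

*Proof.* (a) Enlarge $L$ so that $L\lambda_0>\varepsilon$. By Lemma 3.3(a), it suffices to rule out the case in which $L\lambda_n\omega(AM_n)>\varepsilon$ for all $n\ge0$. In that case put $K=(10+2/\varepsilon)L$. Then
$$K\lambda_n\omega(AM_n)\ge2+10L\lambda_n\omega(M_n).$$
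Start (2.1) at $r_0=AM_0$. By (3.3) and induction, $r_n\ge AM_n$ for all $n$. Thus $K\lambda_n\omega(r_n)\ge2$ for all $n$, contrary to the hypothesis.

(b) Take $K$ from Definition 2.4, and let $F(x)=4K\int_0^x\omega(|t|)\,dt$. This operator is strongly monotone, vanishes at $0$, and has Lipschitz constant at most $4K\omega(R)$ on $[-R,R]$. Integrating only between $x/2$ and $x$ gives $xF(x)\ge2K\omega(|x|/2)x^2$. Apply Lemma 3.4. ∎

**Corollary 3.8.** *Let $\{\lambda_n\}$ be a stepsize sequence with $\inf_n\lambda_{2n}/\lambda_n>0$. Algorithm 1 converges to the solution of every problem in $\mathcal E(\omega)$, from all starting points, if and only if*
$$\liminf_{n\to\infty}\lambda_n\,\omega(2^n)=0.$$

*Proof.* If the lower limit is positive, choose $K$ with $K\lambda_n\omega(2^n)\ge2$ for all $n$, and take $r_0=1$. By induction $r_n\ge2^n$, so the sequence is $\omega$-explosive.

Conversely, let it be $\omega$-explosive with data $K,r_0$. Put $B_n=r_0\prod_{k<n}(2\lambda_k/\lambda_n)$. We claim that
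$$K\lambda_n\omega(B_n)\ge2,\quad\forall n. \tag{3.10}$$
If this fails for some $n$, induction on $k$ gives $r_k\le r_0\prod_{j<k}(2\lambda_j/\lambda_n)\le B_n$ for $k\le n$. Then $K\lambda_n\omega(r_n)<2$, a contradiction.

Let $c\in(0,1)$ satisfy $\lambda_{2n}\ge c\lambda_n$ for all $n$. Iterating this inequality gives constants $b,D>0$ with $\lambda_k/\lambda_n\le D(n/(k+1))^b$ for $k<n$. Hence
$$B_n\le r_0(2D)^n(n^n/n!)^b\le r_0(2De^b)^n.$$
So there is a fixed integer $m=2^j$ with $B_n\le2^{mn}$ for all $n\ge1$. Given $N\ge m$, put $n=\lfloor N/m\rfloor$. Then $mn\le N\le2mn$, and (3.10) yields
$$\lambda_N\omega(2^N)\ge c^{j+1}\lambda_n\omega(B_n)\ge2c^{j+1}/K.$$
Thus the lower limit is positive. Theorem 3.7 completes the proof. ∎

The first paragraph of this proof applies to every stepsize sequence. Choosing $\omega$ with $\omega(2^n)\ge1/\lambda_n$ shows that no single sequence works for all $\omega$.

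For polynomial growth the criterion is explicit for all stepsize sequences, and (P3′) suffices. The series below has the form of Brjuno's series in small-divisor theory [20], and arises from a similar telescoping of logarithms.

**Theorem 3.9.** *Let $d>1$, let $\omega(r)=\max\{1,r\}^{d-1}$, and let $\{\lambda_n\}$ be a stepsize sequence. The following are equivalent.*

(i) $\displaystyle\sum_{n=0}^\infty d^{-n}\log\frac1{\lambda_n}=+\infty.$

(ii) *Algorithm 1 converges strongly to the solution, from all starting points, for every problem satisfying* (P1), (P2) *and* (P3′).

(iii) *The same holds for every problem in $\mathcal E(\omega)$.*

(iv) *The same holds for the single operator $F(x)=x+|x|^{d-1}x$ on $\mathbb R$.*

*Proof.* The implications (ii)⇒(iii)⇒(iv) follow by inclusion.

(i)⇒(ii). By Lemma 3.3(b), it suffices to rule out the case in which $\lambda_n(AM_n)^{2(d-1)}>\varepsilon'$ for all $n\ge1$. In that case $\sqrt{\lambda_n}\,M_n^{d-1}$ is bounded away from zero. Since $\lambda_n\le\sqrt{\lambda_0\lambda_n}$, (3.3) gives a constant $c\ge1$ with
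$$M_{n+1}\le2M_n+10L\lambda_nM_n^d\le c\sqrt{\lambda_n}\,M_n^d,\quad\forall n\ge1.$$
Taking logarithms,
$$\frac{\log(1/\lambda_n)}{2d^{n+1}}\le\frac{\log c}{d^{n+1}}+\frac{\log M_n}{d^n}-\frac{\log M_{n+1}}{d^{n+1}}.$$
As $M_n\ge1$, the partial sums of the right side are bounded above. This contradicts (i).

(iv)⇒(i). Suppose (i) fails. The terms of the series are eventually positive, so it converges. Put $t_n=\log(2/\lambda_n)$, which is non-decreasing, and
$$x_n=cd^n+\sum_{j=0}^\infty\frac{t_{n+j}}{d^{j+1}}.$$
Choose $c$ so large that $x_0\ge0$ and $c(d-1)\ge\log2$. Then $x_{n+1}=dx_n-t_n$ and $x_{n+1}-x_n\ge\log2$. Thus $r_n=e^{x_n}$ satisfies Definition 2.4 with $K=\frac12$. Since $xF(x)\ge\omega(|x|/2)x^2$, Lemma 3.4 shows that (iv) fails. ∎

The last theorem shows that every growth function can be accommodated, and that the function $T$ of (2.2) measures the cost.

**Theorem 3.10.** *Let $\omega:[0,\infty)\to[1,\infty)$ be non-decreasing.*

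(a) *Let $\sigma_n\ge0$ with $\sigma_n=o(T(n))$. There is a stepsize sequence, depending only on $\omega$ and $\{\sigma_n\}$, such that for every problem in $\mathcal E(\omega)$ and all starting points, $u_n\to\xi^*$ strongly and*
$$\|u_n-\xi^*\|\le e^{-\sigma_n}\quad\text{for all large }n.$$

(b) *For every stepsize sequence there are a strongly monotone variational inequality on $\mathbb R$ in $\mathcal E(\omega)$ and starting points such that, for every $c>0$,*
$$|u_n-\xi^*|\ge e^{-cT(n)}\quad\text{for infinitely many }n.$$

*Proof.* (a) We construct integers $0=N_0<N_1<\cdots$ and numbers $\mu_j\le2^{-j}$, starting with $\mu_0=1$. We then set $\lambda_n=\mu_j$ for $N_j\le n<N_{j+1}$.

Suppose $N_j$ and $\mu_j$ have been chosen. Temporarily put $\lambda_n=\mu_j$ for all $n\ge N_j$, and solve (2.1) with $K=r_0=2^j$. Since $K\mu_j\le1$, we have $r_{n+1}\le2\omega(r_n)r_n$ for $n\ge N_j$. Comparison with (2.2) gives an integer $k_j\ge0$ such that $r_n\le\rho_{n+k_j}$ for $n\ge N_j$. Choose $N_{j+1}>\max\{N_j,k_j\}$ so large that
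$$\mu_jT(n)\ge2j(\sigma_n+1),\quad\forall n\ge N_{j+1}, \tag{3.11}$$
and put
$$\mu_{j+1}=\frac{\mu_j}{2\,\omega(\rho_{2N_{j+1}})}.$$

Write $N=N_{j+1}$. The value $r_N$ depends only on stepsizes already fixed, and $r_N\le\rho_{2N}$. Therefore
$$K\lambda_N\omega(r_N)\le2^j\mu_j/2<2. \tag{3.12}$$
By monotonicity, (3.12) also holds for all data with $K\le2^j$ and $r_0\le2^j$.

Next let $N\le n\le N_{j+2}$. If $T(n)\le2N$, then $S_n\ge N\mu_j\ge\mu_jT(n)/2$. If $T(n)>2N$, then $n\ge T(n)\omega(\rho_{2N})$, and so $S_n\ge n\mu_{j+1}\ge\mu_jT(n)/2$. In both cases (3.11) gives $S_n\ge j(\sigma_n+1)$.

Thus $S_n/(\sigma_n+1)\to\infty$. In particular, $\{\lambda_n\}$ is a stepsize sequence. Since (3.12) holds for every $j$, it is not $\omega$-explosive. Theorem 3.7(a) gives the result.

(b) If $\liminf S_n/T(n)>0$, then Lemma 3.6 and Theorem 3.7(b) give a problem with $|u_n|\to\infty$. If $\liminf S_n/T(n)=0$, the problem of Lemma 3.5 has the required property. ∎

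## 4. Examples

**The four classes of stepsizes in [7].** Class (III) below is non-summable only for $p\le1$, so the values $p=3,5$ tested in [7] are excluded. In class (IV) we discard finitely many initial terms to obtain a positive non-increasing sequence. Corollary 3.8 then applies to all four classes. Algorithm 1 converges on all of $\mathcal E(\omega)$, from all starting points, exactly when $\liminf_{r\to\infty}\omega(r)/g(r)=0$, with $g$ as follows.

| Class | $\lambda_n$ | Range | $g(r)$ |
|---|---|---|---|
| (I) | $(n+2)^{-p}$ | $0<p\le1$ | $(\log r)^p$ |
| (II) | $1/\log^p(n+3)$ | $p>0$ | $(\log\log r)^p$ |
| (III) | $1/\big((n+1)\log^p(n+3)\big)$ | $0<p\le1$ | $\log r\,(\log\log r)^p$ |
| (IV) | $\log^p(n+1)/(n+1)$ | $p>0$ | $\log r\,(\log\log r)^{-p}$ |

Each of these sequences tolerates some unbounded $\omega$. None tolerates $\omega(r)=\log^q(e+r)$ with $q>1$.

**The equation $x+x^3=0$.** For class (I), take $\omega(r)=\max\{1,r\}^2$, $K=\frac12$ and $r_0=3$. If $r_n\ge3\cdot2^n$, then $K\lambda_n\omega(r_n)\ge9\cdot4^n/(2n+4)\ge2$. By induction and Lemma 3.4, the algorithm diverges whenever $u_{-1}=u_0=v_0$ has absolute value at least $6$.

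In contrast, put
$$N_0=0,\qquad N_{j+1}=N_j+2^{3^{N_j}},\qquad\lambda_n=2^{-3^{N_j}}\ \text{ for }N_j\le n<N_{j+1}.$$
Each block adds $1$ to $\sum\lambda_n$ and at least $\log2$ to $\sum3^{-n}\log(1/\lambda_n)$. By Theorem 3.9, this sequence solves every problem of cubic growth covered by that theorem. It is far too slow for practical use, since $\lambda_{514}=2^{-3^{514}}$. The next computation shows that slowness cannot be avoided.

**Polynomial growth.** For $\omega(r)=\max\{1,r\}^{d-1}$ with $d>1$, we have $\omega(\rho_m)=2^{d^m-1}$. Hence $T(n)=\log_d\log n+O(1)$. By Theorem 3.10, for any positive $\delta_n\to0$, some stepsize sequence guarantees an eventual error of at most $(\log n)^{-\delta_n}$ on $\mathcal E(\omega)$. No stepsize sequence guarantees $(\log n)^{-c}$, even if $c>0$ may depend on the problem.

**Logarithmic growth.** For $\omega(r)=\log^q(e+r)$ with $q>0$, put $x_m=\log\rho_m$. Then $x_m\ge m\log2$ and $x_{m+1}-x_m=q\log(1+x_m)+O(1)$. This gives first $x_m=O(m^2)$ and then $x_m\asymp m\log m$. Therefore
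$$T(n)\asymp\big(n/\log^qn\big)^{1/(1+q)}.$$
For $q<1$, class (I) works on $\mathcal E(\omega)$ exactly when $p>q$. Then $S_n=o(n^{1-q})$, so by Lemma 3.5 it cannot guarantee the error $\exp(-n^{1-q})$. Since $1-q<1/(1+q)$, the piecewise constant stepsizes of Theorem 3.10 guarantee a strictly better rate on this class than every power law in class (I).
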